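# Dimension-Free Stability of Stochastic Composite Likelihood and the Graphical Lasso

Claude

*Autonomous unpublished manuscript*

**Abstract.** Likelihood and composite likelihood estimators fit all parameters of a Markov random field jointly, so errors made across a large model may accumulate in a single parameter. We prove that this does not happen for diagonally dominant Gaussian fields, or for Boltzmann machines that satisfy Dobrushin's condition and have individually small couplings. For every balanced stochastic composite likelihood built from block conditionals, on any sparse graph, known or unknown, a logarithmic number of samples estimates all parameters accurately. In particular, the graphical lasso attains the minimax rate on diagonally dominant precision matrices without an irrepresentability condition. For Boltzmann machines of large degree the condition is sharp. Just beyond it, the full likelihood needs linearly many samples, however it is $\ell_1$-penalized and whatever fixed amount of pseudo likelihood is added.

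## 1 Introduction

Let $X^{(1)},\ldots,X^{(n)}$ be sampled iid from the $m$-dimensional distribution
$$p_\Theta(x)\propto\exp\left(-\tfrac12x^\top\Theta x\right)$$
at a symmetric matrix $\Theta=\Theta_0$. For a *Gaussian field*, $x\in\mathbb R^m$ and $\Theta\succ0$. For a *Boltzmann machine*, $x\in\{-1,1\}^m$ and $\Theta=I-J$, where the coupling matrix $J$ has zero diagonal. We assume that the graph of $\Theta_0$ has degree at most $d$.

Dillon and Lebanon [8] introduced stochastic composite likelihood (scl), a family of objectives that runs from pseudo likelihood to the full likelihood. They studied its consistency, variance and robustness for fixed $m$ and $n\to\infty$. In that limit the maximum likelihood estimator (mle) is the most accurate member. Their experiments, however, used about 300,000 parameters and 100 training sentences, and the cheaper objectives sometimes did better.

Whether these estimators are consistent in such a regime is not clear. Strong convexity bounds the total squared error by about $md/n$. It does not prevent that error from collecting in a few parameters, and it gives no control of any one of them until $n$ exceeds the number of edges.

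We obtain the following results.

1. Under a locality condition on $\Theta_0$, the $\ell_1$-penalized scl estimator has error $O(\sqrt{d\log m/n})$ in every row and $O(d\sqrt{\log m/n})$ in operator norm. These rates hold for polynomially many blocks of arbitrary size, selected with probabilities bounded below. The graph may be unknown and may have short cycles and couplings of both signs.
2. As a special case, the graphical lasso attains these rates, and entrywise error $O(\sqrt{\log m/n})$, from $n\gtrsim d^2\log m$ samples whenever $\Theta_0$ is diagonally dominant with a fixed margin.
3. For Boltzmann machines with couplings bounded by $\gamma/d$ and $d$ large, the sample complexity of penalized full likelihood jumps from logarithmic to linear in $m$ at $\gamma=1$.

The positive results rest on one observation. The gradient of every block conditional likelihood is monotone in a weighted inner product concentrated near any chosen vertex, and the same weights serve for all blocks.

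## 2 Related Work

Composite likelihood [15] extends pseudo likelihood [2]. Its members are compared at fixed dimension in [8, 14]. Finite sample analyses of jointly fitted objectives, such as [3, 7], control global norms, with sample sizes polynomial in $m$.

Two analyses of the graphical lasso [24] are standard. Rothman et al. [20] need only bounded eigenvalues, but require $n$ to exceed the total number of edges. Ravikumar et al. [19] allow $n\asymp d^2\log m$. They assume an irrepresentability condition, and their constants involve the $\ell_\infty$ operator norm of the inverse Fisher information of the true graph. Irrepresentability can fail already on four vertices [16]. For the models considered here, we remove that assumption and prove a bound on that norm.

Logarithmic sample sizes are known for estimators that fit each vertex separately, both for Gaussian fields [4, 23] and for Boltzmann machines at any fixed temperature [22]. Errors cannot travel between the separate fits. Minimax rates for sparse precision matrices are given in [4].

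The closest result for discrete models is that of Haah, Kothari and Tang [13]. They use a cluster expansion to bound the inverse Fisher information in $\ell_\infty$ operator norm, for a known graph at sufficiently high temperature. Their bound also covers quantum systems, but does not reach the threshold. Dimension-free bounds in the forward direction, from parameters to marginals, appear in [6, 10]. Bento and Montanari [1] show that several cheap structure learning algorithms fail under long range correlations. Our lower bound concerns the expensive estimator instead.

Localizing an inverse by weights goes back to Combes and Thomas [5]. Lemma 4 below is a discrete version of the covariance estimates in [10, 17], proved with the two-projection inequality of [9]. The lower bound exploits an incidental parameter bias of the Neyman–Scott type [18].

## 3 Penalized Stochastic Composite Likelihood

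For a symmetric matrix $U$ with rows $U_i$, write
$$|U|_{\max}=\max_{i,l}|U_{il}|,\qquad \|U\|_{\rm row}=\max_i|U_i|_2,\qquad \|U\|_1=\max_i|U_i|_1 .$$
The last norm dominates the spectral norm. Gradients are taken with respect to $\langle U,V\rangle=\operatorname{tr}UV$.

**Definition 1.** A *policy* consists of blocks $A_1,\ldots,A_k\subset\{1,\ldots,m\}$, weights $\beta_j>0$, and binary selection variables $Z_j^{(s)}$ independent of the data. We condition on the selections throughout. Let $n_j\ge1$ be the number of samples selected for block $j$, and let $\bar{\mathbb E}_j$ be the average over them. Put $n_0=\min_jn_j$ and $w_j=\beta_jn_j/n$. The negative scl is
$$L(\Theta)=\sum_{j=1}^kw_jL_j(\Theta),\qquad L_j(\Theta)=-\bar{\mathbb E}_j\log p_\Theta(x_{A_j}\mid x_{A_j^c}).$$
The policy is *$B$-balanced* if $1\le\sum_{j:\,i\in A_j}w_j\le B$ for every vertex $i$.

Given $\tau\ge0$ and a candidate graph $H$ containing the graph of $\Theta_0$, the estimator $\hat\Theta$ is any minimizer of the convex function
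$$L(\Theta)+\tau\sum_{i\ne l}|\Theta_{il}|$$
over the parameters whose graph is contained in $H$.

After rescaling, the balanced policies include the full likelihood, pseudo likelihood of every order, and their mixtures. An unknown graph corresponds to taking $H$ complete.

For a positive vector $g$, write $\langle y,z\rangle_g=\sum_ig_iy_iz_i$, with norm $|y|_g$. We also write $g$ for the corresponding diagonal matrix.

**Definition 2.** A symmetric matrix $\Theta_0$ is *$K$-local* if for every vertex $a$ there is a positive vector $g$ with $g_a=1$ and $\sum_ig_i\le K$ such that, for all $y$,
$$\langle y,\Theta_0y\rangle_g\ge K^{-1}|y|_g^2,\qquad |\Theta_0y|_g\le K|y|_g .$$

**Proposition 1.** *In each of the following cases $\Theta_0$ is $K$-local, with $K$ depending only on $c_0,C_0>0$.*

*(a) For every $i$, $\;c_0+\sum_{l\ne i}|\Theta_{0,il}|\le\Theta_{0,ii}\le C_0$.*

*(b) The eigenvalues of $\Theta_0$ lie in $[c_0,C_0]$, and every ball of radius $r$ in its graph has at most $C_0(1+r)^{C_0}$ vertices.*

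Case (a) is diagonal dominance, or Dobrushin's condition, and does not restrict the graph. Case (b) covers well conditioned Gaussian fields on lattices.

### 3.1 Graphical Lasso Example

The idea is easiest to see for the Gaussian full likelihood, where $\nabla L(\Theta)=\frac12(\hat\Sigma-\Theta^{-1})$ and $\hat\Sigma$ is the sample second moment matrix. Let $U=\hat\Theta-\Theta_0$ and $\Sigma_0=\Theta_0^{-1}$. The usual proof pairs the optimality condition with $U$. We pair it with
$$V=gU+Ug,\qquad\text{that is,}\qquad V_{il}=(g_i+g_l)U_{il}.\tag{1}$$
This matrix has the same signs and zeros as $U$, so the penalty acts on it in the usual way. Since $g$ is summable, the noise that it collects does not grow with $m$. Finally,
$$\langle\nabla L(\hat\Theta)-\nabla L(\Theta_0),V\rangle=\operatorname{tr}\big(g\Sigma_0\,U\hat\Theta^{-1}U\big)\ge K^{-3}\big(U\hat\Theta^{-1}U\big)_{aa},$$
by Lemma 1 in the appendix. Thus the error in row $a$ is controlled by the noise near $a$.

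## 4 Consistency and Asymptotic Variance of $\hat\Theta$

Proofs are collected in Appendix A. We consider two classes of models.

- **(G)** A Gaussian field whose matrix $\Theta_0$ is $K$-local.
- **(B)** A Boltzmann machine with $\|J_0\|_1\le\gamma<1$ and $\|J_0\|_{\rm row}\le\eta d^{-1/3}$, where $\eta=\eta(\gamma,B)>0$ is a constant fixed in the proof.

For every $\gamma<1$ and all sufficiently large $d$, class (B) contains every machine of degree at most $d$ with couplings in $[-\gamma/d,\gamma/d]$. In this section and the next, the policy is $B$-balanced. The constants $c,C>0$ depend only on $B$ and on $K$ or $\gamma$.

**Definition 3.** The data are *$\zeta$-accurate*, for $\zeta>0$, if two conditions hold for every $j$. First, $|\nabla L_j(\Theta_0)|_{\max}\le\zeta$. Second, the $\bar{\mathbb E}_j$-average of each monomial is within $\zeta$ of its expectation under $p_{\Theta_0}$. The monomials have degree 2 in case (G) and degree at most 12 in case (B).

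The main result is deterministic, and its bounds involve neither $m$ nor $k$.

**Proposition 2.** *Assume (G) or (B), let the data be $\zeta$-accurate, and put $\bar\tau=\max(\tau,4B\zeta)$. Suppose that either $\tau\ge4B\zeta$ or $H$ has degree at most $d$. Suppose also that $\bar\tau\le c/d$ in case (G), and $\bar\tau\le c/d^4$ in case (B). Then a minimizer exists, and every minimizer satisfies*
$$\|\hat\Theta-\Theta_0\|_{\rm row}\le C\sqrt d\,\bar\tau,\qquad\|\hat\Theta-\Theta_0\|_1\le Cd\,\bar\tau .$$

**Corollary 1.** *Let $\ell=\log(2km/\delta)$. Suppose that $n_0\ge Cd^2\ell$ in case (G), or $n_0\ge Cd^8\ell$ in case (B). Take $\tau=C_1\sqrt{\ell/n_0}$ for a suitable constant $C_1$. Then for any candidate graph, with probability at least $1-\delta$,*
$$\|\hat\Theta-\Theta_0\|_{\rm row}\le C\sqrt{d\ell/n_0},\qquad\|\hat\Theta-\Theta_0\|_1\le Cd\sqrt{\ell/n_0}.$$
*If $H$ has degree at most $d$, the same holds with $\tau=0$.*

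**Corollary 2.** *In case (G), the graphical lasso (full likelihood, $H$ complete) also satisfies, on the same event,*
$$|\hat\Theta-\Theta_0|_{\max}\le C\sqrt{\ell/n}.$$
*Thresholding it therefore recovers the graph whenever the nonzero entries of $\Theta_0$ exceed twice this bound in absolute value.*

The operator norm rate $d\sqrt{\log m/n}$ is the minimax rate for sparse precision matrices of bounded $\ell_1$ norm [4]. These conclusions do not follow from [19]. The four-vertex diamond example of [16, 19] is diagonally dominant when $2\rho(1+\rho)<1$, but is irrepresentable only when $4\rho(1+\rho)<1$.

The next proposition shows that the classical comparison of policies by their sandwich variances remains meaningful in high dimension.

**Proposition 3.** *Assume (G) and let $H$ have degree at most $d$. Let $\mathcal I$ be the expected Hessian of $L$ at $\Theta_0$, restricted to the diagonal and the edges of $H$. Then $\|\mathcal I^{-1}\|_{\infty\to\infty}\le C\sqrt d$. If $\tau=0$ and the data are $\zeta$-accurate with $\zeta\le c/d$, then*
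$$\big|\hat\Theta-\Theta_0+\mathcal I^{-1}\nabla_HL(\Theta_0)\big|_{\max}\le Cd^{5/2}\zeta^2,$$
*where $\nabla_H$ is the gradient restricted to the same entries.*

The linear term is a sum of independent centered variables. The remainder is $o(n_0^{-1/2})$ in all entries simultaneously once $n_0\gg d^5\ell^2$.

## 5 Robustness of $\hat\Theta$

Since Proposition 2 is deterministic, it also applies to data that do not follow the model. The following statement allows every sample to be corrupted, provided that each variable is corrupted rarely.

**Proposition 4.** *Assume (B). Starting from $\zeta$-accurate data, let an adversary flip each variable in at most a fraction $\varepsilon$ of the samples selected for each block. The resulting data are $(\zeta+C\varepsilon)$-accurate.*

For $\varepsilon\le c/d^4$, with $\tau$ chosen accordingly, corruption thus adds at most $C\sqrt d\,\varepsilon$ to the error bound for each row. This holds for every model size and every block size.

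## 6 Complexity/Accuracy Win-Win

We now show that $\gamma<1$ cannot be relaxed. Consider the policy that uses all samples, with weight 1 on the full likelihood and weight $\beta\ge0$ on each single-site conditional.

**Proposition 5.** *Fix $d$ and $\theta^\circ>0$ with $(d-2)\tanh\theta^\circ>1$, and fix $\beta\ge0$ and $\delta>0$. There are $c,C>0$ with the following property. For all $m\ge2$, $n\ge1$ and $\tau\ge0$, there are a candidate graph $H$ of degree at most $d$ and a Boltzmann machine on $H$ with couplings in $[0,\theta^\circ]$ such that, with probability at least $1-\delta$, every minimizer satisfies*
$$|\hat\Theta-\Theta_0|_{\max}\ge c\min(1,m/n)-C/\sqrt n .$$

The hypothesis holds with $\theta^\circ=\gamma/d$ for every $\gamma>1$ and all large $d$. Together with Corollary 1, this locates the transition at $\gamma=1$. The linear order is tight: Step 1 of the proof shows that $O(m)$ samples give the mle any fixed accuracy on a known graph with bounded degree and bounded couplings.

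For $\gamma>1$ and large $d$, approximating the likelihood over the class of machines with couplings in $[-\gamma/d,\gamma/d]$ is also intractable unless NP = RP [21]. Separately fitted single-site conditionals still need only $O(\log m)$ samples [22]. Dropping the full likelihood then improves both computation and worst-case entrywise accuracy. Dillon and Lebanon attributed the gains they observed to misspecification, but the model here is correctly specified.

## 7 Discussion

For the models in (G) and (B), joint fitting loses nothing in rate against vertex-by-vertex fitting. Policies with comparable $n_0$ and $\log k$ share the same guarantee, and can be compared by constants and cost. Beyond the threshold, the choice of objective can change the sample complexity exponentially.

Several cases are not covered. The Boltzmann results assume no external field, and the threshold is sharp only for large degree. Each block is conditioned on all remaining variables, so marginal likelihood objects are excluded. The dependence on $n_0$ is pessimistic when some block is rarely selected. The lower bound uses a sparse candidate graph and concerns parameter error rather than test loglikelihood.

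## A Proofs

### A.1 Locality

**Proof of Proposition 1.** (a) Write $\Theta_0=C_0(I-P)$. The entrywise absolute value $|P|$ is symmetric, with row sums at most some $q\in(0,1)$ depending on $c_0/C_0$. Put
$$g=\sum_{r\ge0}\big(|P|/\sqrt q\big)^r(\mathbf 1_a+\mathbf 1/m).$$
Then $g>0$, $g_a\ge1$, $\sum_i g_i\le2/(1-\sqrt q)$ and $|P|g\le g$. By Cauchy–Schwarz, $(Py)_i^2\le q\sum_l|P_{il}|y_l^2$, so $|Py|_g^2\le q|y|_g^2$. This gives both inequalities of Definition 2, and it remains to divide $g$ by $g_a$.

(b) Take $g_i=e^{-2t\,\mathrm{dist}(a,i)}$ on the component of $a$, and $g_i=1/m$ elsewhere. The growth condition bounds the degree. Hence $g^{1/2}\Theta_0g^{-1/2}-\Theta_0$ has absolute row and column sums $O(t)$, and its spectral norm is at most $c_0/2$ for a small constant $t$. The growth condition also bounds $\sum_i g_i$. ∎

From now until Section A.5, $\Theta_0$ is $K$-local. This includes case (B). Write $\Sigma_0=\Theta_0^{-1}$ in both cases. For a block $A$ and a parameter $\Theta$, let $R$ be $(\Theta_{AA})^{-1}$ padded with zeros, and let $\Pi=I-R\Theta$. A superscript 0 denotes values at $\Theta_0$. Since $R\Theta R=R$,
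$$S^0:=\Pi^0\Sigma_0\Pi^{0\top}=\Sigma_0-R^0\succeq0 .$$

**Lemma 1.** *The eigenvalues of $\Theta_0$ lie in $[1/K,K]$, and $\|\Theta_0\|_1,\|R^0\|_1\le K^{3/2}$. If $g$ is the weight of vertex $a$ and $Q\succeq0$, then*
$$\operatorname{tr}(gR^0Q)\ge K^{-3}\,1\{a\in A\}\,Q_{aa}.$$
*For $A=\{1,\ldots,m\}$ these statements concern $R^0=\Sigma_0$.*

**Proof.** The eigenvalue bounds follow by applying Definition 2 to eigenvectors. Given a vector $q$, let $z=R^0q$. Then $z$ is supported on $A$ and $(\Theta_0z)_A=q_A$, so
$$\langle q,z\rangle_g=\langle\Theta_0z,z\rangle_g\ge K^{-1}|z|_g^2\ge K^{-3}|\Theta_0z|_g^2\ge K^{-3}\,1\{a\in A\}\,q_a^2 .$$
Writing $Q$ as a sum of matrices $qq^\top$ proves the trace bound. The same display gives $|z|_g\le K|q|_g$. For a sign vector $q$ we obtain $|(R^0q)_a|\le|z|_g\le K^{3/2}$, which bounds row $a$ of $R^0$. The same argument applies to $\Theta_0$. ∎

### A.2 Weighted monotonicity

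Fix a vertex $a$, its weight $g$, and a symmetric matrix $U$, with zero diagonal in case (B). Define $V$ by (1).

Given a sample $x$ and a block $A=A_j$, let $Y$ agree with $x$ outside $A$, and draw $Y_A$ from $p_\Theta(\cdot\mid x_{A^c})$. Write $\mathbb E_A$ and $\operatorname{Cov}_A$ for this conditional law, and put
$$F=\tfrac12Y^\top UY,\qquad f=UY,\qquad\xi=\Theta Y,\qquad y=\Pi x .$$
The matrix $\Pi$ annihilates vectors supported on $A$, so $Y=y+R\xi$. The conditional law is an exponential family. Therefore
$$\nabla L_j(\Theta)=\tfrac12\bar{\mathbb E}_j\big(xx^\top-\mathbb E_AYY^\top\big),\tag{2}$$
which vanishes on $A^c\times A^c$. Also, since $\frac12Y^\top VY=\sum_lg_lY_lf_l$,
$$\nabla^2L_j(\Theta)[U,V]=\bar{\mathbb E}_j\sum_lg_l\sum_{i\in A}\Big[R_{li}\operatorname{Cov}_A(F,\xi_if_l)+y_l(UR)_{li}\operatorname{Cov}_A(F,\xi_i)\Big].\tag{3}$$

In the Gaussian case $Y\sim N(y,R)$, and integration by parts gives, for $i\in A$,
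$$\operatorname{Cov}_A(F,\xi_i)=(Uy)_i,\qquad\operatorname{Cov}_A(F,\xi_if_l)=(Uy)_i(Uy)_l+(URU)_{il}.\tag{4}$$
Let $\hat\Sigma_j=\bar{\mathbb E}_jxx^\top$ and $S=\Pi\hat\Sigma_j\Pi^\top$. Substituting (4), and using $(RURU)_{ll}=(URUR)_{ll}$, turns (3) into
$$\mathcal Q_j(\Theta,\hat\Sigma_j):=\sum_lg_l\sum_{i\in A}\Big[R_{li}(USU)_{il}+(UR)_{li}\big(U(R+S)\big)_{il}\Big].$$
We use this definition of $\mathcal Q_j$ for both models.

**Lemma 2.** $\;\mathcal Q_j(\Theta_0,\Sigma_0)\ge K^{-4}\,1\{a\in A_j\}\,|U_a|_2^2$.

**Proof.** Since $R^0+S^0=\Sigma_0$,
$$\mathcal Q_j(\Theta_0,\Sigma_0)=\operatorname{tr}(gR^0\,US^0U)+\operatorname{tr}(g\Sigma_0\,UR^0U).$$
Both $US^0U$ and $UR^0U$ are positive semidefinite, so both traces are nonnegative by Lemma 1. If $a\in A_j$, their sum is at least $K^{-3}(U\Sigma_0U)_{aa}\ge K^{-4}|U_a|_2^2$. ∎

To control perturbations, define
$$|u|_*=\max\big(|u|_2,|u|_1/\sqrt d\big),\qquad\|U\|_*=\max_i|U_i|_* .$$
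Let $|X|_\dagger$ be the largest value of $u\cdot v$, where $|u|_*\le1$ and $v$ is a row or column of $X$. Then $|X|_\dagger\le\sqrt d\,|X|_{\max}$, and $|X|_\dagger\le\|X\|_{\rm row}$ for symmetric $X$. Moreover,
$$|UX|_{\max}\le\|U\|_*|X|_\dagger,\qquad|UXU|_{\max}\le\sqrt d\,\|U\|_*^2|X|_\dagger .\tag{5}$$

Call a matrix *bounded* if its absolute row and column sums are at most $C$. Such a matrix and its transpose act boundedly on $\ell_1$ and $\ell_2$, and hence on $|\cdot|_*$. It follows that $|PXP'|_\dagger\le C|X|_\dagger$ for bounded $P,P'$.

**Lemma 3.** *Let $\|\Theta-\Theta_0\|_1\le K^{-3/2}/2$, and put $\Delta=\|\Theta-\Theta_0\|_*+\max_j|\hat\Sigma_j-\Sigma_0|_\dagger$. Then*
$$\sum_jw_j\big|\mathcal Q_j(\Theta,\hat\Sigma_j)-\mathcal Q_j(\Theta_0,\Sigma_0)\big|\le C\sqrt d\,\Delta\,\|U\|_*^2 .$$

**Proof.** Normalize $\|U\|_*=1$. By Lemma 1 and a Neumann series, $R$ and $\Pi$ are bounded. The identity $R-R^0=-R(\Theta-\Theta_0)R^0$ gives
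$$|R-R^0|_\dagger+|\Pi-\Pi^0|_\dagger\le C\Delta,\qquad\|R-R^0\|_1\le C\sqrt d\,\Delta .$$
Changing the three factors of $S$ one at a time gives $|S-S^0|_\dagger\le C\Delta$.

The difference between the summands of the two $\mathcal Q_j$ is
$$R_{li}\big(U(S-S^0)U\big)_{il}+(R-R^0)_{li}(US^0U)_{il}+(UR)_{li}\big(U(R+S-\Sigma_0)\big)_{il}+\big(U(R-R^0)\big)_{li}(U\Sigma_0)_{il}.$$
By (5), its absolute sum over $i\in A$ is at most
$$C\Delta\Big(\sqrt d\,1\{l\in A\}+\sum_{i\in A}|U_{li}|+\sum_{i\in A}|(U\Sigma_0)_{il}|\Big).$$
Rows of $U$ and columns of $U\Sigma_0$ have $\ell_1$ norm at most $C\sqrt d$. Each vertex receives total block weight at most $B$. The weighted sum over blocks is therefore at most $C\sqrt d\,\Delta$ for each $l$. Finally, $\sum_l g_l\le K$. ∎

### A.3 The Boltzmann Hessian

For a function $W$ of spins, let $\partial_iW$ be half the difference between its values at $Y_i=1$ and $Y_i=-1$. Let $t_i$ be the conditional mean of $Y_i$ given all other spins, and let $e_i=Y_i-t_i$. Direct calculation gives
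$$\mathbb E[e_iW]=\mathbb E[(1-t_i^2)\partial_iW],\qquad\partial_i(WW')=W\partial_iW'+W'\partial_iW-2Y_i\,\partial_iW\,\partial_iW' .\tag{6}$$

**Lemma 4.** *Consider a Boltzmann machine with arbitrary external fields and $\|J\|_1\le\gamma'<1$, and let $D=(I-|J|)^{-1}$. Then*
$$|\operatorname{Cov}(W,W')|\le\sum_{i,l}D_{il}\|\partial_iW\|_{L^2}\|\partial_lW'\|_{L^2}.$$
*Also, $\|u\cdot(Y-\mathbb EY)\|_{L^{12}}\le C(\gamma')|u|_2$ for every vector $u$.*

**Proof.** Let $P_iW=W-\mathbb E[W\mid Y_{-i}]=e_i\partial_iW$. This is an orthogonal projection in $L^2$, and $\|P_iW\|\le\|\partial_iW\|$. We claim that for $i\ne l$ and every function $\Phi$,
$$\langle P_i\Phi,P_l\Phi\rangle\ge-|J_{il}|\,\|P_i\Phi\|\,\|P_l\Phi\| .$$

Condition on all spins except $i$ and $l$. The functions of these two spins split orthogonally into the constants, the plane spanned by the centered spins, and a remaining line. Both projections vanish on the constants and are the identity on the line. On the plane they project onto two lines whose angle has cosine $|\operatorname{corr}(Y_i,Y_l)|$. The squared correlation is the product of the two regression slopes, and each slope has absolute value at most $|J_{il}|$ because $\tanh$ is 1-Lipschitz. This proves the claim conditionally, and Cauchy–Schwarz removes the conditioning.

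The kernel of $\sum_iP_i$ consists of the constants, so we can solve $\sum_iP_i\Phi=W-\mathbb EW$. Pairing this equation with $P_i\Phi$ gives
$$\|P_i\Phi\|\le\|P_iW\|+\sum_l|J_{il}|\,\|P_l\Phi\| .$$
Hence $\|P_l\Phi\|\le\sum_iD_{li}\|P_iW\|$. The covariance bound follows from $\operatorname{Cov}(W,W')=\sum_l\langle P_l\Phi,P_lW'\rangle$.

In particular, $\operatorname{Var}W\le C\sum_i\|\partial_iW\|^2$. For $W=u\cdot(Y-\mathbb EY)$, apply this to $W^r$ to obtain
$$\mathbb EW^{2r}\le(\mathbb EW^r)^2+Cr^2|u|_2^2\,\mathbb E(|W|+2|u|_2)^{2r-2}.$$
Induction on $r\le6$ gives the moment bound. ∎

**Lemma 5.** *Assume (B), with any $\eta\le1$, and put $\kappa=\eta d^{-1/3}$. Let the data be $\zeta$-accurate with $\zeta\le\kappa^{12}$. Let $\Theta=I-J$, with $\|J\|_1\le(1+\gamma)/2$ and $\|J\|_{\rm row}\le2\kappa$. Then, with $C$ independent of $\eta$,*
$$\sum_jw_j\big|\nabla^2L_j(\Theta)[U,V]-\mathcal Q_j(\Theta,\hat\Sigma_j)\big|\le C\eta\|U\|_*^2,\qquad\sqrt d\,|\hat\Sigma_j-\Sigma_0|_\dagger\le d\zeta+C\eta .$$

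**Proof.** Normalize $\|U\|_*=1$ and fix $A=A_j$. The matrices $R,\Pi,D$ are bounded. For $i\in A$, put $\varphi_i=(JY)_i$ and $\rho_i=\tanh\varphi_i-\varphi_i$. Then
$$t_i=\tanh\varphi_i,\qquad\xi_i=e_i+\rho_i,\qquad|\rho_i|\le|\varphi_i|^3,\qquad\mathbb E_Af=Uy+UR\,\mathbb E_A\rho .$$
In this proof, $\|\cdot\|_p$ is the $L^p$ norm under $\bar{\mathbb E}_j\mathbb E_A$.

*Moments.* The true spins have mean zero. Lemma 4 and $\zeta$-accuracy therefore give, for even $p\le12$ and all $u$,
$$\|u\cdot x\|_p\le C|u|_2+\zeta^{1/p}|u|_1 .\tag{7}$$
For $l\in A$, Lemma 4 gives $|\mathbb E_AY_l|\le\mathbb E_A|\varphi_l|\le|\mathbb E_A\varphi_l|+C\kappa$. Thus
$$|\mathbb E_A\varphi_i|\le\Big|\sum_{l\notin A}J_{il}x_l\Big|+\sum_{l\in A}|J_{il}|\big(|\mathbb E_A\varphi_l|+C\kappa\big).$$
Take $L^{12}$ norms, use (7), and maximize over $i\in A$. This gives $\|\mathbb E_A\varphi_i\|_{12}\le C\kappa$. Lemma 4 bounds the conditionally centered parts of $\varphi_i$ and $f_l$. Using (7) again, with $\zeta^{1/4}\le d^{-1/2}$, we conclude that
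$$\|\varphi_i\|_{12}\le C\kappa,\quad\|\rho_i\|_4\le C\kappa^3,\quad\|\mathbb E_Af_l-(Uy)_l\|_4\le C\sqrt d\,\kappa^3,\quad\|(Uy)_l\|_4+\|f_l\|_4\le C .$$

*Covariances.* Since $\partial_iF=f_i$, Lemma 4 and Cauchy–Schwarz give
$$\bar{\mathbb E}_j|\operatorname{Cov}_A(F,W)|\le C\sum_{b\in A}\|\partial_bW\|_2 .$$
By the mean value theorem,
$$|\partial_b\rho_i|\le|J_{ib}|(|\varphi_i|+4\kappa)^2,\qquad|\partial_bt_i^2|\le2|J_{ib}|(|\varphi_i|+4\kappa).$$
Combining these bounds with the product rule in (6), we find
$$\operatorname{Cov}_A(F,\rho_i)=O(\kappa^2),\qquad\operatorname{Cov}_A(F,t_i^2)=O(\kappa),\qquad\operatorname{Cov}_A(F,\rho_if_l)=O(\kappa^2+\sqrt d\,\kappa^3).$$
Here and in the next step, $O(\cdot)$ bounds the $\bar{\mathbb E}_j$-average of the absolute value.

*Comparison with (4).* Put $\epsilon=\kappa^2+\sqrt d\,\kappa^3$, so that $\sqrt d\,\epsilon\le2\eta$. By (6),
$$\operatorname{Cov}_A(F,\xi_i)=\mathbb E_A[(1-t_i^2)f_i]+\operatorname{Cov}_A(F,\rho_i)=(Uy)_i+O(\epsilon).$$
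Next, (6) and the fact that $f_i$ does not depend on $Y_i$ give
$$\operatorname{Cov}_A(F,e_if_l)=\mathbb E_A[(1-t_i^2)f_if_l]-U_{li}\operatorname{Cov}_A(F,t_i^2)-2U_{li}\mathbb E_A[(1-t_i^2)t_if_i].$$
The right side equals $\mathbb E_A[f_if_l]+O(\kappa)$. Expanding $f_i=(Uy)_i+(UR\xi)_i$ gives
$$\mathbb E_A[f_if_l]=(Uy)_i\mathbb E_Af_l+\sum_{b\in A}(UR)_{ib}\big(U_{bl}\mathbb E_A[1-t_b^2]+\mathbb E_A[\rho_bf_l]\big).$$
We have $\sum_b|(UR)_{ib}U_{bl}|\le C$ and $\sum_b|(UR)_{ib}|\le C\sqrt d$, so this equals $(Uy)_i(Uy)_l+(URU)_{il}+O(\epsilon)$.

Thus the two identities in (4) hold with errors $O(\epsilon)$ and $O(\eta)$ respectively. Since $|y_l|\le C$, the resulting error in (3) is at most
$$C\sum_lg_l\Big(\eta\,1\{l\in A\}+\epsilon\sum_{i\in A}|U_{li}|\Big).$$
Summing over blocks as in Lemma 3 proves the first claim.

*Second moments.* Under the true model, with $A=\{1,\ldots,m\}$, identity (6) gives
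$$\mathbb E\,xx^\top-\Sigma_0=\Sigma_0\big(\mathbb E[\rho x^\top]-\operatorname{diag}(\mathbb Et_i^2)\big).$$
By Lemma 4, $\mathbb E|\rho_i|\le C\kappa^3$ and $\mathbb Et_i^2\le C\kappa^2$. The right side therefore has $|\cdot|_\dagger$ norm at most $C\epsilon$. Adding the sampling error proves the second claim. ∎

### A.4 Consistency, expansion and robustness

**Proof of Proposition 2.** Let $\Lambda=11K^5$. Let $\mathcal N$ be the compact convex set of admissible perturbations $U$ with
$$\|U\|_{\rm row}\le\Lambda\sqrt d\,\bar\tau,\qquad\|U\|_1\le\Lambda^2d\,\bar\tau .$$
On this set, $\|U\|_*\le\Lambda^2\sqrt d\,\bar\tau$.

Choose $\eta$ small, and then choose the constant $c$ in the statement small. The set $\Theta_0+\mathcal N$ then lies in the parameter space and satisfies the hypotheses of Lemma 3 and, in case (B), Lemma 5. The errors in these lemmas total at most
$$C(\eta+\Lambda^2d\bar\tau)\|U\|_*^2\le\Lambda^{-4}\|U\|_*^2\le d\bar\tau^2 .$$
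Integrate the Hessian along the segment from $\Theta_0$ to $\Theta_0+U$, and apply Lemma 2 and balance. For every $U\in\mathcal N$ and every vertex $a$, we obtain
$$\langle\nabla L(\Theta_0+U)-\nabla L(\Theta_0),V\rangle\ge K^{-4}|U_a|_2^2-d\bar\tau^2 .\tag{8}$$

Let $\Gamma_0$ be the off-diagonal sign matrix of $\Theta_0$. For $s\in[0,1]$, define the convex function
$$\Psi_s(\Theta)=L(\Theta)+\tau\sum_{i\ne l}|\Theta_{il}|-(1-s)\langle\nabla L(\Theta_0)+\tau\Gamma_0,\Theta\rangle .$$
Then $\Theta_0$ minimizes $\Psi_0$, and $\Psi_1$ is our objective.

Suppose that $\Theta_0+U$ minimizes $\Psi_s$ and that $U\in\mathcal N$. The direction $V$ is admissible. Hence, for some subgradient $\Gamma$ of the off-diagonal $\ell_1$ norm at $\Theta_0+U$, the left side of (8) equals
$$-2\sum_ig_i\sum_l\big(s\nabla L(\Theta_0)-(1-s)\tau\Gamma_0+\tau\Gamma\big)_{il}U_{il}.\tag{9}$$

Let $T$ consist of the diagonal and the true edges if $\tau\ge4B\zeta$, and of the diagonal and the edges of $H$ otherwise. It has at most $2d$ entries per row. By (2) and balance, $|\nabla L(\Theta_0)|_{\max}\le2B\zeta\le\bar\tau/2$.

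On $T$, the bracket in (9) has absolute value at most $5\bar\tau/2$. Off $T$, either $U_{il}=0$, or else $\tau=\bar\tau$, $\Gamma_{0,il}=0$ and $\Gamma_{il}U_{il}=|U_{il}|$. Therefore (9) is at most
$$\bar\tau\sum_ig_i\big(6|U_{i,T}|_1-|U_i|_1\big)\le9K\Lambda d\bar\tau^2-\bar\tau|U_a|_1 .$$
Together with (8), this gives, for every $a$,
$$K^{-4}|U_a|_2^2+\bar\tau|U_a|_1\le10K\Lambda\,d\bar\tau^2 .$$
By the choice of $\Lambda$, both inequalities defining $\mathcal N$ are then strict. Thus no $\Psi_s$ has a global minimizer on the boundary of $\Theta_0+\mathcal N$.

Consider the set of $s$ for which $\Psi_s$ has a global minimizer in $\Theta_0+\mathcal N$. It contains 0 and is closed by compactness. It is also open. At such an $s$, the minimum over the boundary strictly exceeds the minimum over the set. This persists for nearby $s$, and an interior minimizer of a convex function is global. Hence the set contains $s=1$.

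Finally, the minimizers of $\Psi_1$ form a convex set that meets $\Theta_0+\mathcal N$ and avoids its boundary. They therefore all lie in $\Theta_0+\mathcal N$. ∎

**Proof of Corollaries 1 and 2.** We check $\zeta$-accuracy with $\zeta=C\sqrt{\ell/n_0}$. In case (B), the quantities in Definition 3 are averages of bounded independent centered variables. Hoeffding's inequality and a union bound apply.

In case (G), Bernstein's inequality bounds the entries of $E_j=\hat\Sigma_j-\Sigma_0$. Formula (2) reads
$$\nabla L_j(\Theta)=\tfrac12\big(\hat\Sigma_j-R-\Pi\hat\Sigma_j\Pi^\top\big),\tag{10}$$
so $\nabla L_j(\Theta_0)=\frac12(E_j-\Pi^0E_j\Pi^{0\top})$ has entries at most $C|E_j|_{\max}$. Proposition 2 now gives Corollary 1.

For the graphical lasso, optimality gives $|\hat\Sigma-\hat\Theta^{-1}|_{\max}\le2\tau$. Corollary 2 follows from
$$\hat\Theta-\Theta_0=\hat\Theta(\Sigma_0-\hat\Theta^{-1})\Theta_0,$$
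because $\hat\Theta$ and $\Theta_0$ are bounded. ∎

**Proof of Proposition 3.** Let $U$ be supported on the diagonal and $H$, and let $a$ index its largest row in $\ell_2$ norm. Lemma 2 gives
$$K^{-4}\|U\|_{\rm row}^2\le\langle\mathcal IU,V\rangle\le2K\sqrt{2d}\,\|U\|_{\rm row}\,|\mathcal IU|_{\max}.$$
This proves the bound on $\mathcal I^{-1}$.

Now let $U=\hat\Theta-\Theta_0$, so that $\|U\|_1\le Cd\zeta$ by Proposition 2. The Neumann series expands $R$ and $\Pi$ to first order in $U$, with remainders whose row and column sums are $O(\|U\|_1^2)$. Insert these expansions in (10), and replace $\hat\Sigma_j$ by $\Sigma_0$ in the linear term. Each entry involves blocks of total weight at most $2B$, so entrywise
$$0=\nabla_HL(\hat\Theta)=\nabla_HL(\Theta_0)+\mathcal IU+O(\|U\|_1^2+\zeta\|U\|_1).$$
Applying $\mathcal I^{-1}$ completes the proof. ∎

**Proof of Proposition 4.** The average of a monomial of degree at most 12 changes by at most $24\varepsilon$. By (2), it remains to consider $\mathbb E_A[Y_aY_b]$ at $\Theta_0$.

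Flipping a spin $l\notin A$ changes the field at $i\in A$ by $2|J_{0,il}|$. By Lemma 4, the derivative of $\mathbb E_A[Y_aY_b]$ with respect to that field has absolute value at most $D_{ai}+D_{bi}$, whatever the fields are. The flip therefore changes the conditional expectation by at most
$$2\cdot1\{l\in\{a,b\}\}+2\sum_i(D_{ai}+D_{bi})|J_{0,il}| .$$
These numbers do not depend on the sample, and their sum over $l$ is at most $C$. Averaging over samples gives a change of at most $C\varepsilon$. ∎

### A.5 The lower bound

We use two published facts.

- For $r\ge3$ and $p>1/(r-1)$, there is $c>0$ such that bond percolation with parameter $p$ on a random $r$-regular graph with $N$ vertices has a component of size at least $cN$, with probability tending to one [11].
- In a zero-field machine with all couplings equal to $\theta^\circ>0$, the correlation of two spins is at least the probability that they are connected in bond percolation with parameter $\tanh\theta^\circ$ [12, Theorems 1.16 and 3.21].

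Consequently, for every large even $N$ there are a $(d-1)$-regular graph on $N$ vertices and a vertex $o$ whose correlations $r_i=\mathbb E\,x_ox_i\in[0,1]$, at coupling $\theta^\circ$, sum to at least $cN$. By convexity,
$$\sum_{i\ne o}r_i^2\ge\sum_{i\ne o}r_i^4\ge cN .\tag{11}$$

**Proof of Proposition 5.** Write $\theta$ for the vector of couplings, $\mathcal L=-L$ for the scl, and $\bar{\mathbb E}$ for the sample average. After renaming $2\tau$ as $\tau$, the estimator maximizes $\mathcal L(\theta)-\tau|\theta|_1$.

Constants may now depend on $d,\theta^\circ,\beta,\delta$. We use Markov's inequality a bounded number of times, with constants chosen so that all resulting bounds hold together with probability at least $1-\delta$.

For a machine consisting of a single edge with coupling $\theta^\circ$, the value $\tanh\hat\theta$ is the empirical correlation soft-thresholded at $\tau/(1+2\beta)$. The error is then at least $c\min(1,\tau)-C/\sqrt n$. We may therefore assume that
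$$\tau\le c'\min(1,m/n),\tag{12}$$
where $c'$ is a small constant chosen last.

*Construction.* Let $\Lambda$ be large and $\alpha_0$ small. Until they are fixed below, other constants do not depend on them. Put
$$\nu=\tau+n^{-1/2},\qquad\omega=\Lambda\nu .$$
Let $N$ be the largest even integer not exceeding $\min(m/3,\alpha_0/\omega^2)$, and put $\alpha=N\omega^2\le\alpha_0$. If $N$ is too small for (11), then by (12) either $m$ or $n$ is bounded, and the claim is trivial for large $C$.

Take two copies of the graph in (11), with spins $x_i$ and $y_i$. Join $x_o$ to $y_o$ by a *bridge* with coupling $\theta^\circ$. For each $i\ne o$, add a spin $z_i$ joined to $x_i$ and $y_i$. Add isolated vertices to reach $m$ vertices. This is the graph $H$.

Let $w_i\in\mathbb R^2$ denote the two couplings at $z_i$, and let $\pi(w)$ be the product of the coordinates of $w$. The true parameter $\theta_0$ has $w_i=\omega\mathbf 1$. The reference parameter $\theta_*$ has $w_i=0$ and otherwise agrees with $\theta_0$.

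*Step 1: global bounds.* For bounded degree and bounded couplings, the Fisher information is at least $cI$. To see this, let $F=\frac12Y^\top UY$ with $U$ supported on the edges, and let $f=UY$. Over an independent set of vertices, the functions $e_if_i$ are orthogonal. Bessel's inequality and (6) give $\operatorname{Var}F\ge\sum_i\mathbb E[(1-t_i^2)f_i^2]$, summed over that set. Each summand is at least $c|U_i|_2^2$, since every configuration of the neighbors has probability at least $c$. Now average over the classes of a $(d+1)$-coloring.

By concavity of the pseudo likelihood, moving from $\theta_0$ to $\theta_0+u$ increases the penalized objective by at most
$$|u|_2\big(|\nabla\mathcal L(\theta_0)|_2+C\tau\sqrt N\big)-\mathrm{KL}(p_{\theta_0}\|p_{\theta_0+u}).$$
We have $\mathbb E|\nabla\mathcal L(\theta_0)|_2^2\le CN/n$, and the divergence is at least $c|u|_2^2$ for $|u|_2\le1$. Hence a maximizer exists, and
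$$|\hat\theta-\theta_0|_2^2+\mathrm{KL}(p_{\theta_0}\|p_{\hat\theta})\le CN\nu^2\le C\alpha .$$

Summing out the $z_i$ shows that $\mathrm{KL}(p_{\theta_*}\|p_{\theta_0})\le2\alpha$. By Pinsker's inequality, $p_{\theta_*}$, $p_{\theta_0}$ and $p_{\hat\theta}$ are within $C\sqrt\alpha$ of each other in total variation. For every $i$, the empirical law of $x_i,y_i$ and their neighbors is also within $C\sqrt\alpha$ of its law under $\theta_*$. This is because the squared sampling errors have expected sum at most $CN/n\le C\alpha$.

*Step 2: the equations for $w_i$.* From now on, the conditional means $t$ and residuals $e$ are computed at $\theta_*$. Put
$$\varrho_i=\mathbb E_*x_iy_i=r_i^2\tanh\theta^\circ,\qquad v_i=\mathbb E_*(1-t_{x_i}^2)=\mathbb E_*(1-t_{y_i}^2),$$
$$W_i=(1+\beta)\binom{x_i}{y_i}+\beta\binom{e_{x_i}}{e_{y_i}},\qquad G_i=(1+\beta)\begin{pmatrix}1&\varrho_i\\ \varrho_i&1\end{pmatrix}+\beta v_iI .$$
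The eigenvalues of $G_i$ lie in $[c,C]$, and $G_i\mathbf 1=\lambda_i\mathbf 1$ with $\lambda_i\ge1$. Since $x_i$ and $y_i$ are not adjacent, (6) gives
$$\mathbb E_*[(x_i+y_i)W_i]=G_i\mathbf 1,\qquad\mathbb E_*W_iW_i^\top=(1+\beta)G_i+\beta(1+2\beta)v_iI .\tag{13}$$

Writing $\hat t$ for conditional means at $\hat\theta$, the derivative of $\mathcal L$ at $\hat\theta$ in the coupling of $z_ix_i$ is
$$\bar{\mathbb E}[z_ix_i]-\mathbb E_{\hat\theta}[x_i\hat t_{z_i}]+\beta\bar{\mathbb E}[x_i(z_i-\hat t_{z_i})]+\beta\bar{\mathbb E}[z_i(x_i-\hat t_{x_i})].$$
Expand each $\hat t$ to first order around $\theta_*$. By Step 1, the coefficients may be replaced by their values under $\theta_*$ with error $O(\sqrt\alpha)$. Under $\theta_*$, the spin $z_i$ is an independent uniform sign. Thus
$$\nabla_{w_i}\mathcal L(\hat\theta)=\bar{\mathbb E}[z_iW_i]-G_i\hat w_i+O(\sqrt\alpha\,|u^{(i)}|_2).$$
Here $u^{(i)}$ is the restriction of $\hat\theta-\theta_*$ to the edges at $x_i$ and $y_i$, so $\sum_i|u^{(i)}|_2^2\le C\alpha$.

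Let $s_i=\bar{\mathbb E}[(z_i-\tanh(\omega x_i+\omega y_i))W_i]$. Given all samples of $(x,y)$, the $s_i$ are independent and centered. By (13) and Step 1,
$$\bar{\mathbb E}[z_iW_i]=s_i+\omega G_i\mathbf 1+O(\omega\sqrt\alpha).$$
The optimality condition, with subgradients $\Gamma_i\in[-1,1]^2$, now gives
$$\hat w_i=\omega\mathbf 1+G_i^{-1}(s_i-\tau\Gamma_i)+h_i,\qquad\sum_i|h_i|_2^2\le C\alpha^2,\qquad\sum_i|s_i|_2^2\le CN/n .\tag{14}$$

*Step 3: the products $\pi(\hat w_i)$ are biased.* If $\Gamma_i\ne\mathbf 1$, then some coordinate of $\hat w_i$ is nonpositive. For large $\Lambda$, this forces $|s_i|_2+|h_i|_2\ge c\omega$. By (14), there are at most $CN(\Lambda^{-2}+\alpha)$ such indices.

Define $\tilde w_i=(\omega-\tau/\lambda_i)\mathbf 1+G_i^{-1}s_i$. By Cauchy–Schwarz, removing the $h_i$ changes the products by a total of at most $C\alpha^{3/2}$. Replacing $\Gamma_i$ by $\mathbf 1$ at an exceptional index changes its product by at most $C\tau(\omega+|s_i|_2^2/\omega)$. Therefore
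$$\sum_i|\pi(\hat w_i)-\pi(\tilde w_i)|\le C\alpha^{3/2}+CN\tau\omega(\Lambda^{-2}+\alpha).$$

Split $\sum_ir_i^2(\pi(\tilde w_i)-\omega^2)$ according to the degree in $s_i$.

- The constant part is at most $-cN\tau\omega$, by (11).
- The linear part is centered, with variance at most $CN\omega^2/n\le C/n$.
- The quadratic part is $\sum_ir_i^2\pi(G_i^{-1}s_i)$. By (13), $n\,\mathbb E\pi(G_i^{-1}s_i)$ is within $C\sqrt\alpha$ of the off-diagonal entry of $(1+\beta)G_i^{-1}+\beta(1+2\beta)v_iG_i^{-2}$. That entry is at most $-c\varrho_i$. By (11), the quadratic part has mean at most $-cN/n+C\alpha^{3/2}$.

To bound the variance of the quadratic part, write it as a double sum over samples. The terms with distinct samples are conditionally centered and independent across $i$, and contribute variance at most $CN/n^2$. The terms with equal samples form $1/n$ times an average of $n$ iid variables bounded by $CN$, and contribute at most $CN^2/n^3$. Both bounds are at most $C/n$, since $N\le n$.

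Now fix $\Lambda$ large and take $\alpha_0$ small. Since $\tau\omega+1/n\ge\nu^2/2$, we obtain
$$\sum_ir_i^2\big(\pi(\hat w_i)-\omega^2\big)\le-cN\nu^2+C\alpha^{3/2}+Cn^{-1/2}.\tag{15}$$

*Step 4: the bias accumulates at the bridge.* Let $\sigma=x_oy_o$ and $\chi_i=x_ox_iy_oy_i$, and let $\theta_o$ denote the bridge coupling. For $\theta\in\{\theta_0,\hat\theta\}$, summing out the $z_i$ leaves a law proportional to
$$P(x)P'(y)\,e^{\theta_o\sigma}\prod_{i\ne o}(1+q_i\sigma\chi_i),\qquad q_i=\tanh w_{i1}\tanh w_{i2}.$$
Here $P$ and $P'$ are the zero-field machines on the two copies, and $\sum_i|q_i|\le C\alpha$. Under $P\otimes P'$, the sign $\sigma$ is uniform and independent of $(\chi_i)$. Hence
$$\operatorname{artanh}\mathbb E_\theta\sigma=\theta_o+\sum_iq_i\,\mathbb E_{P\otimes P'}\chi_i+O(\alpha^2).$$
By Step 1, $\mathbb E_{P\otimes P'}\chi_i=\mathbb E_\theta\chi_i+O(\alpha)=r_i^2+O(\sqrt\alpha)$. Also $q_i=\pi(w_i)(1+O(\alpha))$. Thus
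$$\operatorname{artanh}\mathbb E_\theta\sigma=\theta_o+\sum_ir_i^2\pi(w_i)+O(\alpha^{3/2}).\tag{16}$$

The derivative of $\mathcal L$ in the bridge coupling has absolute value at most $\tau$ at $\hat\theta$, and at most $C/\sqrt n$ at $\theta_0$. Its pseudo likelihood part is Lipschitz in the maximum norm. Therefore
$$|\mathbb E_{\hat\theta}\sigma-\mathbb E_{\theta_0}\sigma|\le C\big(\nu+|\hat\theta-\theta_0|_{\max}\big).$$
By (16), both expectations are bounded away from $\pm1$. Subtracting the two instances of (16) and using (15) gives
$$|\hat\theta-\theta_0|_{\max}\ge cN\nu^2-C\alpha^{3/2}-C\nu .$$

Since $\alpha^{3/2}\le\Lambda^2\sqrt{\alpha_0}\,N\nu^2$, fixing $\alpha_0$ small enough absorbs the middle term. By the choice of $N$, we have $N\nu^2\ge c\min(1,m/n)$. Finally, $C\nu=C\tau+C/\sqrt n$, and (12) absorbs $C\tau$ when $c'$ is small. ∎
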